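# A Moment Proof of the Poisson Limit for SPARCS Correlation Screening

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of the Poisson limit theorem of Firouzi, Hero and Rajaratnam for the screening stage of SPARCS. The theorem describes how many of $p$ predictors pass a correlation threshold when the sample size $n$ is fixed and $p\to\infty$. Our proof compares the data with isotropic Gaussian vectors, for which joint discovery probabilities are known exactly, and then computes factorial moments. It needs no Chen–Stein bound, dependency coefficient, derivative estimate or sparsity pattern. It covers both screening rules and identifies the entire limit law. We also show that a uniform density bound, used in the original proof but omitted from its statement, cannot be dropped.

**Index Terms:** correlation screening, high dimensional regression, Poisson limit, method of moments.

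## I. Introduction

When predictors greatly outnumber samples, some of them are highly correlated with the response by chance. The two-stage SPARCS procedure of Firouzi, Hero and Rajaratnam [1], [2] selects variables in this regime, using either sure independence screening (SIS) [3] or predictive correlation screening (PCS). Its $p$-values and phase transition threshold rest on a Poisson limit theorem for the number of discoveries [1, Prop. 1]. That theorem is our subject. The support recovery and sample allocation results of [1] concern growing $n$ and are not treated here.

The proof in [1] has three parts. It expands score densities over small spherical caps, applies the Chen–Stein bound [4] with dependency neighborhoods, and estimates the resulting density functional and dependency coefficient. The last part is carried out for weakly block-sparse correlation matrices. It passes from SIS to PCS by inferring that nearby scores have nearby densities, an inference that needs further justification.

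We replace these parts with one comparison. If $r$ vectors are independent isotropic Gaussians, the probability that they all fall in a given cone does not depend on their variance. Bounding a density above and below by isotropic Gaussian densities therefore gives a relative error bound, however thin the cone is. This handles the nearly uncorrelated tuples of predictors, and a packing bound disposes of the rest. PCS only moves the axis of the cone by a small Lipschitz function of the data, and the same comparison absorbs this move.

The Chen–Stein approach to correlation screening with fixed $n$ is due to Hero and Rajaratnam [5]. Related limits for correlation and partial correlation graphs are developed in [6], [7]. For independent Gaussian predictors and an independent response, the discoveries are exactly independent, as used by Zhang [8].

Our counting argument is closest to work on local energy statistics by Borgs, Chayes, Mertens and Nair [9] and by Bovier and Kurkova [10]. We borrow from them the use of factorial moments and the separation of nearly orthogonal tuples from degenerate ones. In [10] the degenerate tuples are controlled by hypotheses checked model by model. Here a standard volume bound suffices.

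Section II defines the screening rules. Section III states the theorem and four supporting lemmas, and Section IV concludes. The proofs are collected in the Appendix.

## II. The SPARCS screening stage

Fix $n\ge3$ and put $m=n-1$. The $n\times p$ predictor matrix $\mathbb X$, the response $\mathbb Y$ and the noise $\mathbb N$ satisfy
$$\mathbb Y=\mathbb X\beta+\mathbb N .$$
All model parameters may vary with $p$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

Let $T$ be an $m\times n$ matrix whose rows are orthonormal and orthogonal to $\mathbf 1$. The U-score of a data column $x$ is $Tx/|Tx|$. Let $U_1,\dots,U_p$ be the U-scores of the predictors and $U_0$ that of the response. Define
$$B=\frac mp\sum_{i=1}^pU_iU_i^T,\qquad 
S_i=\begin{cases}U_i&\text{for SIS},\\ B^{-1}U_i/|B^{-1}U_i|&\text{for PCS}.\end{cases}$$
The numbers $S_i^TU_0$ are the entries of the screened vector $\mathbf\Phi^{xy}$ of [1]. Index $i$ is a *discovery* if $|S_i^TU_0|\ge\rho_p$, and $N_p$ denotes the number of discoveries.

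It is convenient to use the sine of the angle between two lines,
$$\sin(x,y)=\min_{c\in\mathbb R}|x-cy|/|x| .$$
Then $i$ is a discovery exactly when $\sin(S_i,U_0)\le t_p$, where $t_p=(1-\rho_p^2)^{1/2}$. For a matrix $A$ with condition number at most $\kappa$, the definition gives
$$\kappa^{-1}\sin(x,y)\le\sin(Ax,Ay)\le\kappa\sin(x,y).\tag{1}$$

If $x\in\mathbb R^m$ has a uniformly distributed direction and $y\neq0$ is fixed, then $\sin(x,y)\le t$ has probability
$$Q(t)=a_n\int_{\sqrt{1-t^2}}^1(1-u^2)^{(n-4)/2}\,du\ \sim\ \frac{a_n\,t^{n-2}}{n-2}\qquad(t\to0),\tag{2}$$
where $a_n=2\Gamma(\frac{n-1}2)/\big(\sqrt\pi\,\Gamma(\frac{n-2}2)\big)$. In the notation of [1], $Q(t_p)=P_0(\rho_p,n)$.

## III. Asymptotic analysis

### A. Notations and assumptions

**Assumption 1.** The matrix $\mathbb X$ has an elliptically contoured density
$$f\big(\operatorname{tr}[(\mathbb X-\mathbf 1\mu^T)\Sigma^{-1}(\mathbb X-\mathbf 1\mu^T)^T]\big),$$
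and one of the following holds:

- (a) the matrix $[\mathbb X,\mathbb Y]$ also has a density of this form;
- (b) the noise is independent of $\mathbb X$, with any law for which $U_0$ is almost surely defined.

**Assumption 2.** $B\to I$ in probability as $p\to\infty$.

**Assumption 3.** There is a constant $M$ such that, for all large $p$ and all $i\ne j$, the conditional density of $(S_i,S_j)$ given $U_0$ is at most $M$. Densities are taken relative to the uniform probability measure.

Assumption 1 is Assumption 1 of [1] without its boundedness and smoothness requirements. The noise law is left unspecified there, so we cover both readings: (a) is used in the Appendix of [1], and independent noise is used in [2]. Assumption 2 weakens Assumption 3 of [1], which asks for almost sure convergence. Assumption 3 is the bound $M^{xy}_{2|1}$ in the proof of [1, Prop. 5], from which [1, Prop. 1] is deduced. That proof treats the bound as independent of $p$ when it estimates the Chen–Stein term $b_2$.

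By spherical symmetry, $T\mathbb X\Sigma^{-1/2}$ can be written as $RG_1/\|G_1\|_F$, where $G_1$ has independent standard Gaussian entries and $R>0$ is independent of $G_1$. Scores are unaffected by scale, so we may take
$$U_i=Z_i/|Z_i|,\qquad Z_i=Gv_i,\qquad 1\le i\le p .$$
Here $G$ is an $m\times(p+1)$ standard Gaussian matrix. The $v_i$ are deterministic unit vectors whose Gram matrix is the correlation matrix $\Omega=[\omega_{ij}]$ of $\Sigma$. In case (a) we apply this representation to $[\mathbb X,\mathbb Y]$, so that $U_0$ is the direction of $Gv_0$ for one more unit vector $v_0$.

### B. High dimensional asymptotic analysis for screening

**Proposition 1.** *Suppose Assumptions 1–3 hold and $p(1-\rho_p^2)^{(n-2)/2}\to e_n<\infty$. Put*
$$\zeta=\lim_{p\to\infty}pP_0(\rho_p,n)=\frac{e_na_n}{n-2}.$$
*Then, for either SIS or PCS, $N_p$ converges in distribution to a Poisson variable with mean $\zeta$. Moreover,*
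$$\mathbb E[N_p]\to\zeta,\qquad \mathbb P(N_p>0)\to1-e^{-\zeta}.\tag{3}$$

The limits (3) are the conclusions of [1, Prop. 1], with two misprints corrected. The exponent must carry a minus sign, and $a_n$ must be the constant in (2), as in [7, Eq. (6)], rather than the area of the sphere. The hypothesis in [1] that $\beta$ has $o(p)$ nonzero entries is not needed.

Without Assumption 3 the statement is false. Take $p$ even, $\beta=0$, independent standard Gaussian noise, and $X_{2j}=X_{2j-1}+\sigma_pX_j'$, where all $X_{2j-1}$ and $X'_j$ are independent standard Gaussians. Hoeffding's inequality, applied separately to odd and even indices, gives $B\to I$ almost surely. The density of $\mathbb X$ is smooth, and rescaling makes it at most $1$. Thus all printed hypotheses of [1, Prop. 1] hold.

In this example each index is discovered with probability $Q(t_p)$. If $\sigma_p$ is small enough, then with probability at least $1-1/p$ every pair is selected or rejected as a whole. A union bound gives $\limsup\mathbb P(N_p>0)\le\zeta/2$, which contradicts (3) at $\zeta=1$.

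### C. Supporting lemmas

The first lemma expresses the assumptions in terms of the vectors $v_i$.

**Lemma 1.** *Under Assumptions 1–3, $\epsilon:=\|\Omega\|_F/p\to0$. Also, there is $\delta>0$ such that $|v_i\pm v_j|\ge\delta$ for all large $p$ and all $1\le i<j\le p$.*

Since $\|\Omega\|\le\|\Omega\|_F$, every vector $w$ satisfies
$$\frac1p\sum_{i=1}^p(v_i^Tw)^2\le\epsilon|w|^2.\tag{4}$$
We fix a sequence $L=L_p\to\infty$ that grows so slowly that
$$\epsilon L^5\to0,\qquad\mathbb P(\|B-I\|>L^{-2})\to0.\tag{5}$$

The second lemma is the Gaussian comparison. Lipschitz constants of functions of $G$ refer to the Frobenius norm.

**Lemma 2.** *Fix $r\ge1$ and $\lambda\ge1$, and put $d=m(r+1)$. Suppose the Gram matrix of $w_0,\dots,w_r$ has its eigenvalues in $[1/\lambda,\lambda]$. Let $V=b+Gw_0+h(G)$, where $b\in\mathbb R^m$ and $h$ is $\eta$-Lipschitz with $|h|\le\eta$. Then, as $\eta\to0$,*
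$$\lambda^{-d}-o(1)\le\frac{\mathbb P\{\sin(Gw_l,V)\le t\text{ for }l=1,\dots,r\}}{Q(t)^r}\le\lambda^d+o(1),$$
*uniformly in $p$, $b$, $h$, the vectors $w_l$ and $t\in(0,1]$.*

Call a sequence of maps $h=h_p$ *small* if there are numbers $\eta_p\to0$ and sets $E_p$, with $\mathbb P(G\in E_p)\to1$, on which $h$ is $\eta_p$-Lipschitz and $|h|\le\eta_p$. In the last two lemmas Assumptions 1–3 are in force. The vector $b$ and the unit vector $v_0$ are deterministic and may depend on $p$.

**Lemma 3.** *Let $V=b+Gv_0+h(G)$ with $h$ small. Define*
$$K=\{1\le i\le p:|v_i^Tv_0|\le1/L\},\qquad D(t)=\{i\in K:\sin(Z_i,V)\le t\}.$$
*If $t$ varies with $p$ so that $pQ(t)\to\zeta$, then $|D(t)|$ converges in distribution to a Poisson variable with mean $\zeta$.*

For SIS in case (a), Lemmas 1–3 with $h=0$ suffice. The next lemma brings PCS within the scope of Lemma 3.

**Lemma 4.** *Suppose that*
$$W=b+Gv_0+g(G),\qquad|b|\le L,\qquad g\text{ small}.\tag{6}$$
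*Then $(B-I)W$ is small.*

## IV. Conclusion

The Poisson limit for SPARCS screening follows from a Gaussian density comparison and the method of moments. The argument uses only two properties of the predictor correlations: their mean square tends to zero, and they stay away from $\pm1$. Both follow from the assumptions, so no block structure and no rate of convergence for $B$ are required.

## V. Appendix

Section V-A proves the lemmas, and Section V-B proves Proposition 1. We use two standard results.

- *Method of moments* [11, Cor. 6.8]. If sums of indicators $X_p$ satisfy $\mathbb E[X_p(X_p-1)\cdots(X_p-r+1)]\to\zeta^r$ for every $r\ge1$, then $X_p$ converges in distribution to a Poisson variable with mean $\zeta$.
- *Lipschitz extension* [12]. A real Lipschitz function on a subset of a metric space extends to the whole space with the same Lipschitz constant.

### A. Proofs of lemmas

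*Proof of Lemma 1:* Write $\mathbb E(U_i^TU_j)^2-1/m=\psi(|\omega_{ij}|)$. Given $Z_j$, with $i\neq j$, the variable $(U_i^TU_j)^2$ has the law of
$$\frac{(z+\theta)^2}{(z+\theta)^2+\chi^2_{m-1}},\qquad\theta=\frac{|\omega_{ij}|\,|Z_j|}{(1-\omega_{ij}^2)^{1/2}},$$
where $z$ is standard Gaussian and independent of $\chi^2_{m-1}$. For $u>0$, the probability $\mathbb P(|z+\theta|>u)$ increases strictly with $\theta\ge0$. Hence $\psi$ increases strictly from $\psi(0)=0$ to $\psi(1)=1-1/m$.

The matrix $B$ is positive semidefinite with trace $m$. Assumption 2 and bounded convergence therefore give
$$\frac{m^2}{p^2}\sum_{i,j}\psi(|\omega_{ij}|)=\mathbb E\|B-I\|_F^2\to0 .$$
So for each $\tau>0$ the fraction of pairs with $|\omega_{ij}|>\tau$ tends to zero. This proves $\epsilon\to0$.

If no $\delta$ exists, then along a subsequence there are pairs $i\ne j$ with $|\omega_{ij}|\to1$. For these pairs $\sin(Z_i,Z_j)\to0$ in probability. By (1) and Assumption 2, the same holds for $\sin(S_i,S_j)$. But Assumption 3 gives $\mathbb P\{\sin(S_i,S_j)\le t\}\le MQ(t)<1$ for a small fixed $t$, a contradiction. $\square$

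*Proof of Lemma 2:* Let $\varphi_\sigma$ be the $\mathcal N(0,\sigma I_d)$ density, and let
$$\mathcal A=\{(y_0,\dots,y_r)\in(\mathbb R^m)^{r+1}:\ \sin(y_l,b+y_0)\le t\text{ for }l=1,\dots,r\}.$$
Conditioning on $y_0$ shows that $\int_{\mathcal A}\varphi_\sigma=Q(t)^r$ for every $\sigma>0$. The Gaussian vector $x=(Gw_0,\dots,Gw_r)$ has covariance eigenvalues in $[1/\lambda,\lambda]$, so its density $f_x$ satisfies
$$\lambda^{-d}\varphi_{1/\lambda}\le f_x\le\lambda^d\varphi_\lambda.\tag{7}$$
Integrating over $\mathcal A$ proves the lemma when $h=0$.

For general $h$, condition on the restriction of $G$ to the orthogonal complement of $w_0,\dots,w_r$. This restriction is independent of $x$, and $G$ becomes an affine $\sqrt\lambda$-Lipschitz function of $x$. The event in question is $y\in\mathcal A$, where $y=x+(h(G),0,\dots,0)$.

The map $x\mapsto y$ differs from the identity by an $\alpha$-Lipschitz map, with $\alpha=\eta\sqrt\lambda$. For $\alpha<1$ it is a bijection, by the contraction principle. It changes distances by factors between $1-\alpha$ and $1+\alpha$, and hence volumes by factors between $(1-\alpha)^d$ and $(1+\alpha)^d$. Also, $|x-y|\le\eta\le1$ gives
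$$\big||x|^2-|y|^2\big|\le\eta|y|^2+2\eta .$$
By (7), the conditional density of $y$ thus lies between
$$(\lambda^{-d}-o(1))\,\varphi_{1/(\lambda(1+\eta))}\qquad\text{and}\qquad(\lambda^d+o(1))\,\varphi_{\lambda/(1-\eta)} .$$
Integrating over $\mathcal A$ finishes the proof. $\square$

*Proof of Lemma 3:* Extend each coordinate of $h$ from $E_p$ to all matrices and truncate it at $\pm\eta_p$. This changes $D=D(t)$ only with probability $o(1)$, and Lemma 2 now applies with $\eta=\sqrt m\,\eta_p$.

Call distinct $i,j\in K$ a *correlated pair* if $|\omega_{ij}|>1/L$. There are at most $\epsilon^2L^2p^2=o(p^2)$ such pairs. By (4), $K$ omits at most $\epsilon L^2p=o(p)$ indices. Fix $r\ge1$.

*Step 1: the moments of $|D|$ are bounded.* Consider the $v_i$ within distance $\delta/3$ of a given subspace of dimension at most $r$. Their projections lie in its unit ball and are at least $\delta/3$ apart. By comparing volumes, there are at most $C=(1+6/\delta)^r$ of them.

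We can therefore choose $i_1,\dots,i_r\in D$ in at least $(|D|-C)_+^r$ ways so that each $v_{i_l}$ is farther than $\delta/3$ from the span of $v_0,v_{i_1},\dots,v_{i_{l-1}}$. For any tuple with this distance property, the Gram matrix of $v_0,v_{i_1},\dots,v_{i_r}$ has trace $r+1$ and determinant at least $(\delta/3)^{2r}$. So Lemma 2 applies with $\lambda$ depending only on $r$ and $\delta$. Summing over these tuples gives
$$\mathbb E(|D|-C)_+^r=O\big(p^rQ(t)^r\big)=O(1).$$

*Step 2: correlated pairs are rarely found in $D$.* Let $F$ be the event that $D$ contains a correlated pair. For distinct $i,j\in K$, the Gram matrix of $v_0,v_i,v_j$ has least eigenvalue at least $\delta^2/2-2/L$. Lemma 2 and a union bound give
$$\mathbb P(F)=o(p^2)\,Q(t)^2\to0 .$$

*Step 3: the factorial moments converge.* The $r$th factorial moment of $|D|$ is the expected number of ordered $r$-tuples of distinct elements of $D$. Tuples containing a correlated pair contribute at most
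$$\mathbb E\big[|D|^r\mathbf 1_F\big]\le\big(\mathbb E|D|^{2r}\,\mathbb P(F)\big)^{1/2}\to0 .$$
There are $(1-o(1))p^r$ other tuples in $K$. For each of them, the Gram matrix of $v_0,v_{i_1},\dots,v_{i_r}$ has its eigenvalues within $r/L$ of $1$. Lemma 2 then applies with every fixed $\lambda>1$, so each such tuple lies in $D$ with probability $(1+o(1))Q(t)^r$, uniformly. The factorial moment tends to $\zeta^r$, and the method of moments gives the result. $\square$

*Proof of Lemma 4:* Intersect the set on which $g$ is small with the set where
$$\|B-I\|\le L^{-2},\qquad|Gv_0|\le L,\qquad\frac1p\sum_i|Z_i|^{-3/2}\le L .$$
Since $m\ge2$, we have $\mathbb E|Z_i|^{-3/2}<\infty$. By (5) and Markov's inequality, the intersection has probability tending to one. On it, for large $p$, $W$ is $2$-Lipschitz and $|W|\le3L$.

Take $G,G'$ in this set and put $\Delta=G-G'$. Then
$$\|U_iU_i^T-U_i'U_i'^T\|=\sin(Z_i,Z_i')\le|\Delta v_i|/|Z_i| .$$
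Applying (4) to the rows of $\Delta$, and using $|\Delta v_i|\le\|\Delta\|_F$, gives $p^{-1}\sum_i|\Delta v_i|^3\le\epsilon\|\Delta\|_F^3$. By Hölder's inequality,
$$\|B(G)-B(G')\|\le\frac mp\sum_i\frac{|\Delta v_i|}{|Z_i|}\le m\,\epsilon^{1/3}L^{2/3}\|\Delta\|_F .$$
So on this set $(B-I)W$ is bounded by $3/L$ and has Lipschitz constant at most $3m(\epsilon L^5)^{1/3}+2L^{-2}$. Both bounds tend to zero. $\square$

### B. Proof of Proposition 1

Suppose first that $U_0$ is the direction of a vector $W$ of the form (6). Let $N_p'$ be the number of discoveries in $K$. We show that $N_p'$ has the asserted Poisson limit.

For SIS, this is Lemma 3 with $V=W$. For PCS, take $V=BW$, which is admissible in Lemma 3 by Lemma 4. With probability tending to one, the condition number of $B$ is at most $\kappa=(1+L^{-2})/(1-L^{-2})$. Since $\sin(S_i,U_0)=\sin(B^{-1}Z_i,W)$, inequality (1) then gives
$$|D(t_p/\kappa)|\le N_p'\le|D(\kappa t_p)| .$$
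As $\kappa\to1$, both bounds converge to the Poisson law with mean $\zeta$, by (2) and Lemma 3. Hence so does $N'_p$.

*Case (a).* Here (6) holds with $b=0$ and $g=0$. Put $v=v_0$ for use below.

*Case (b).* Write $G=[G_1,\xi]$, so that $\xi=Gv_*$ for a unit vector $v_*$ orthogonal to $v_1,\dots,v_p$. Put $\gamma=\|G_1\|_F/\sqrt{mp}$ and $\nu=T\mathbb N$. By the representation in Section III-A, $U_0$ is the direction of
$$cGv+\gamma\nu,$$
where $v\perp v_*$ is a deterministic unit vector, $c\ge0$, and $(c,\nu)\neq(0,0)$ is independent of $G$.

The function $\gamma$ is $p^{-1/2}$-Lipschitz, and $\mathbb E(\gamma-1)^2\le\mathbb E(\gamma^2-1)^2=2/(mp)$. Since $p^{-1/2}\le\epsilon$, it follows from (5) that $L(\gamma-1)$ is small. Now condition on $(c,\nu)$.

- If $|\nu|\le Lc$, then (6) holds with $b=\nu/c$, $v_0=v$ and $g=(\gamma-1)b$.
- If $|\nu|>Lc$, note that rotating $G_1$ and $\nu$ together leaves the discoveries unchanged. Their law thus depends on $\nu$ only through $|\nu|$, and we may replace $\nu$ by $|\nu|\xi/|\xi|$. Then (6) holds with $b=0$, $v_0=v_*$ and $g=c|\xi|Gv/(\gamma|\nu|)$. This $g$ is small: where $|\xi|,|Gv|\le L^{1/3}$ and $\gamma\ge1/2$, its norm and Lipschitz constant are $O(L^{-1/3})$.

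So the conditional law of $N_p'$ converges to the Poisson law along every sequence of values of $(c,\nu)$. The convergence is therefore uniform in these values and also holds unconditionally.

*Completion.* In both cases the indices outside $K$ belong to the deterministic set $\{i:|v_i^Tv|>1/L\}$, which has $o(p)$ elements by (4). Assumption 3 gives
$$\mathbb P(N_p\ne N_p')\le o(p)\,MQ(t_p)\to0,\qquad 
\mathbb E[N_p^2]\le MpQ(t_p)+Mp^2Q(t_p)^2=O(1).$$
The first estimate transfers the Poisson limit to $N_p$, so $\mathbb P(N_p>0)\to1-e^{-\zeta}$. The second makes $N_p$ uniformly integrable, so $\mathbb E[N_p]\to\zeta$. $\square$
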